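# Exact Step Size Conditions and Rates for Nonconvex SGD without Bounded Gradient Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei, Hu, Li and Tang proved that stochastic gradient descent (SGD) converges on nonnegative nonconvex losses with $\alpha$-Hölder gradients whenever $\sum_t\eta_t^{1+\alpha}<\infty$. We replace this hypothesis by a necessary and sufficient one, which covers all vanishing step sizes with divergent sum, monotone or not. For $\alpha<1$ it depends on the order of the steps, so no summability condition can express it. We also determine the worst-case rate of every such schedule under bounded variance. Finally, without any variance bound, we show that a nonincreasing rate $R_T$ for the squared gradient norm is attained by some schedule if and only if $\sum_T(TR_T)^{-(1+3\alpha)/(1+\alpha)}<\infty$. This raises the exponent of Lei et al. from $\alpha/(1+\alpha)$ to $2\alpha/(1+3\alpha)$ and identifies the logarithmic factors that cannot be avoided.

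## I. Introduction

SGD is usually analyzed one step at a time. If gradients are $\alpha$-Hölder continuous, a step of size $\eta_t$ decreases the expected objective up to an error of order $\eta_t^{1+\alpha}$. Lei, Hu, Li and Tang [1] showed that, for nonnegative losses, summability of these errors suffices even when gradients and variances are unbounded. Their main theorem bounds the smallest expected squared gradient by $C/\sum_{t\le T}\eta_t$ and gives almost sure convergence of the objective. For $\alpha=1$ and $\sum_t\eta_t=\infty$, it also gives convergence of the gradients in mean.

This leaves two questions. For exactly which step sizes do these conclusions hold? And which rates can step sizes achieve, if restarts, cycles and other irregular patterns are allowed?

We answer both. Consecutive steps act like one mini-batch step as long as their total length is small compared with a power of the noise they accumulate. Grouping the steps optimally produces a quantity $Q_T$ that replaces $\sum_{t\le T}\eta_t^{1+\alpha}$, and its boundedness implies stronger forms of all three conclusions. For the converse we construct a loss containing a ratchet at every length scale. The ratchets turn one-dimensional additive noise into an increase of the objective of order $Q_T$, however the steps are arranged.

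## II. Problem Formulation and Main Results

Let $\mathcal H$ be a real separable Hilbert space and let $z,z_1,z_2,\dots$ be independent and identically distributed. Let $f(\mathbf w,z)\ge0$ be measurable, and differentiable in $\mathbf w\in\mathcal H$. Put $\mathcal E(\mathbf w)=\mathbb E_z f(\mathbf w,z)$ and suppose $\mathcal E(0)<\infty$. For deterministic step sizes $\eta_t>0$, SGD is
$$\mathbf w_1=0,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla f(\mathbf w_t,z_t).$$
This includes the kernel losses $f(\mathbf w,(x,y))=\ell(\langle\mathbf w,K_x\rangle,y)$ of [1]. We fix $\alpha\in(0,1]$ and use the regularity assumption of that paper.

**Assumption 1.** There is $L>0$ such that $\|\nabla f(\mathbf w,z)-\nabla f(\mathbf w',z)\|\le L\|\mathbf w-\mathbf w'\|^\alpha$ for all $\mathbf w,\mathbf w',z$.

A *problem* is a choice of $\mathcal H$, $f$ and the law of $z$ satisfying these conditions. It has *bounded variance* if
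$$\sigma^2(\mathbf w):=1+\mathbb E_z\|\nabla f(\mathbf w,z)-\nabla\mathcal E(\mathbf w)\|^2$$
is bounded on $\mathcal H$.

**Lemma 1** ([1, Lemma 1]). *If $\nabla\phi$ is $\alpha$-Hölder with constant $L$, then*
$$|\phi(\mathbf w')-\phi(\mathbf w)-\langle\nabla\phi(\mathbf w),\mathbf w'-\mathbf w\rangle|\le \tfrac{L}{1+\alpha}\|\mathbf w'-\mathbf w\|^{1+\alpha}.$$
*If also $\phi\ge0$, then $\|\nabla\phi\|^{(1+\alpha)/\alpha}\le\frac{1+\alpha}{\alpha}L^{1/\alpha}\phi$.*

It follows that $\nabla\mathcal E=\mathbb E_z\nabla f(\cdot,z)$ is $\alpha$-Hölder with constant $L$, that every $\mathbf w_t$ is square integrable, and that
$$\sigma^2(\mathbf w)+\|\nabla\mathcal E(\mathbf w)\|^2\le C(1+\mathcal E(\mathbf w)).\tag{1}$$

Throughout, we write
$$S_T=\sum_{t\le T}\eta_t,\qquad G_T=\min_{t\le T}\mathbb E\|\nabla\mathcal E(\mathbf w_t)\|^2,\qquad \gamma=\frac{2\alpha}{1+\alpha},\qquad p=1+\gamma=\frac{1+3\alpha}{1+\alpha}.$$

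### A. The exact step size condition

For a finite interval $I$ of integers, let $h(I)=\sum_{t\in I}\eta_t$ and $v(I)=\sum_{t\in I}\eta_t^2$. Define
$$r(I)=\max\{v(I)^{1/2},\,h(I)^{1/(1-\alpha)}\}\quad(\alpha<1),\qquad r(I)=v(I)^{1/2}\quad(\alpha=1),$$
and
$$Q_T=\min\sum_k r(I_k)^{1+\alpha},$$
where the minimum runs over all partitions of $\{1,\dots,T\}$ into intervals $I_k$. The sequence $Q_T$ is nondecreasing, and we denote its limit by $Q_\infty$. For $\alpha=1$ we have $Q_T=\sum_{t\le T}\eta_t^2$.

**Theorem 2.** *If $Q_\infty<\infty$, the following hold for every problem.*

*(a) $\sum_t\eta_t\mathbb E\|\nabla\mathcal E(\mathbf w_t)\|^2<\infty$. In particular, $G_T\le C/S_T$.*

*(b) $\mathcal E(\mathbf w_t)$ converges almost surely to an integrable random variable.*

*(c) If $\sum_t\eta_t=\infty$, then $\mathbb E\big[\sup_{t\ge T}\|\nabla\mathcal E(\mathbf w_t)\|^2\big]\to0$. Thus the gradients tend to zero almost surely and in mean square.*

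We call $(\eta_t)$ a *schedule* if $\eta_t\to0$ and $\sum_t\eta_t=\infty$. For schedules, each of the three conclusions separately requires $Q_\infty<\infty$.

**Theorem 3.** *Let $(\eta_t)$ be a schedule with $Q_\infty=\infty$.*

*(a) There is a problem with bounded variance for which $\sup_TS_TG_T=\infty$.*

*(b) There is a problem with bounded variance, depending only on $\alpha$, for which, with positive probability,*
$$\sup_t\mathcal E(\mathbf w_t)=\infty\quad\text{and}\quad\limsup_t\|\nabla\mathcal E(\mathbf w_t)\|\ge1/16.$$

*(c) There is a convex kernel loss on $\mathcal H=\mathbb R$, depending only on $\alpha$, for which the series in Theorem 2(a) diverges.*

For monotone steps the condition becomes a power sum.

**Proposition 4.** *We always have $\sum_{t\le T}\eta_t^p\le Q_T$. Moreover, $Q_\infty<\infty$ if $\sum_t\eta_t^{1+\alpha}<\infty$, or if $(\eta_t)$ is nonincreasing and $\sum_t\eta_t^p<\infty$.*

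**Remark 1.** Theorem 2 therefore contains the main theorem of [1]. For $\alpha<1$ its hypothesis is strictly weaker, since $p>1+\alpha$. For $\alpha=1$ the hypotheses agree, and Theorem 3 shows that they cannot be relaxed.

**Remark 2.** For $\alpha<1$ the order of the steps matters. For $k=1,2,\dots$, take one large step $k^{-1/(1+\alpha)}$ followed by $2^k$ steps of size $2^{-k}$. This schedule lies in $\ell^s$ for every $s>1+\alpha$, so its nonincreasing rearrangement has $Q_\infty<\infty$. In the original order, an interval containing $j\ge2$ large steps costs at least $j-1$, and an interval containing the $k$th large step costs at least $1/k$. Hence $Q_\infty\ge\frac12\sum_k1/k=\infty$.

### B. Exact convergence rates

A schedule *attains* a positive sequence $(R_T)$ on a class of problems if $G_T=O(R_T)$ for each problem in the class. The implied constant may depend on the problem. With $Q_0=S_0=0$, set
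$$\Gamma_T=\min_{0\le t\le T}\frac{1+Q_t}{1+S_t}.$$

**Theorem 5.** *A schedule attains $(R_T)$ on the class of problems with bounded variance if and only if $\Gamma_T=O(R_T)$.*

Optimizing over schedules gives a series test, for which no variance bound is needed.

**Corollary 6.** *A positive nonincreasing sequence $(R_T)$ is attained on the class of all problems by some schedule if and only if*
$$\sum_{T\ge1}(TR_T)^{-p}<\infty.\tag{2}$$
*In particular, for $\beta>1$ the steps $\eta_t\propto(t\log^\beta(t+1))^{-1/p}$ give*
$$G_T=O\big(T^{-\frac{2\alpha}{1+3\alpha}}\log^{\beta/p}T\big),$$
*and no schedule attains this rate with $\beta=1$.*

**Remark 3.** The corresponding rate in [1] is $T^{-\alpha/(1+\alpha)}\log^{\beta/(1+\alpha)}T$. Corollary 6 improves it polynomially for every $\alpha<1$. For $\alpha=1$, it shows that even $\sqrt{\log T/T}$ is unattainable.

## III. Related Work and Discussions

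Ghadimi and Lan [2] obtained finite-time rates for smooth nonconvex objectives under bounded variance. Following [1], Khaled and Richtárik [3] treated smooth objectives whose noise grows with the function value. The closest result to Theorem 2 is due to Patel and Zhang [4]. For every $\alpha$, and under a more general noise model, they prove that the gradients tend to zero almost surely and in $L^1$. They retain the hypothesis $\sum_t\eta_t^{1+\alpha}<\infty$.

Fatkhullin, Hübler and Lan [5] obtain the exponent $\alpha/(1+\alpha)$ and prove it tight for polynomial steps when only the moment of order $1+\alpha$ of the stochastic gradient is bounded. This does not conflict with Corollary 6, because (1) supplies second moments. The exponent $2\alpha/(1+3\alpha)$ is the one suggested by the usual mini-batch calculation, with $\epsilon^{-(1+\alpha)/\alpha}$ batches of size $\epsilon^{-2}$. Here it is reached with single samples and no knowledge of the horizon.

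Steps that are not square summable are allowed in [6], [7] under further assumptions, including coercivity and higher differentiability in finite dimension. Theorem 3 shows that some further assumption is necessary. Drori and Shamir [8] prove finite-horizon lower bounds for SGD on smooth objectives. Our lower bounds use one loss for infinitely many horizons and identically distributed additive noise. A series test similar to (2) appears in Li, Chen and Wang [9], for time-uniform confidence bounds on smooth convex objectives.

Two ideas in the proofs are borrowed. Grouping iterations into time windows is classical in stochastic approximation; see Tadić [10] and Qiu, Ma and Milzarek [11]. Extracting work from noise with a ratchet and pawl comes from physics [12], [13]. Our control of the variance by the objective, and the resulting supermartingale argument, follow [1].

The upper bounds apply in particular to kernel losses, and Theorem 3(c) shows that the condition for the series in Theorem 2(a) is exact within that subclass. The other lower bounds use a loss on $\ell^2$ that satisfies Assumption 1 but is not of kernel form.

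## IV. Proofs

We write $[m,n)=\{m,\dots,n-1\}$, and $\mathbb E_m$ denotes expectation given $z_1,\dots,z_{m-1}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they may depend on the problem and the step sequence, but never on a running index.

### A. Proofs of Theorem 2 and Proposition 4

We begin with a descent inequality for a whole interval.

**Lemma 7.** *There are $c,C,h_0>0$, depending only on $\alpha$ and $L$, with the following property. Let $I=[m,n)$, $h=h(I)$ and $r=r(I)$, and assume $h\le h_0$ if $\alpha=1$. Put $g=\|\nabla\mathcal E(\mathbf w_m)\|$, $\sigma=\sigma(\mathbf w_m)$ and $\Delta=\max_{m\le t\le n}\|\mathbf w_t-\mathbf w_m\|$. Then*
$$\mathbb E_m\Delta^2\le C(h^2g^2+r^2\sigma^2),\tag{3}$$
$$\mathbb E_m\mathcal E(\mathbf w_n)+c\Big(hg^2+\sum_{t\in I}\eta_t\mathbb E_m\|\nabla\mathcal E(\mathbf w_t)\|^2\Big)\le\mathcal E(\mathbf w_m)+Cr^{1+\alpha}\sigma^2.\tag{4}$$

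*Proof.* For $\varepsilon>0$ and all $a\ge0$,
$$ha^\alpha\le\varepsilon a+C_\varepsilon r,\qquad (ha)^{1+\alpha}\le\varepsilon ha^2+C_\varepsilon r^{1+\alpha}.\tag{5}$$
For $\alpha<1$, both follow from $h\le r^{1-\alpha}$ and Young's inequality. For $\alpha=1$ they hold when $h\le\varepsilon$. We use only finitely many values of $\varepsilon$, and these determine $h_0$.

Let $D=(\mathbb E_m\Delta^2)^{1/2}<\infty$ and $\nu_t=\nabla f(\mathbf w_t,z_t)-\nabla\mathcal E(\mathbf w_t)$. Centering does not increase an $L^2$ norm, so Assumption 1 and Jensen's inequality give $(\mathbb E_m\|\nu_t\|^2)^{1/2}\le\sigma+LD^\alpha$ for $t\in I$. Now
$$\mathbf w_t-\mathbf w_m=-\sum_{i=m}^{t-1}\eta_i\nabla\mathcal E(\mathbf w_i)-\sum_{i=m}^{t-1}\eta_i\nu_i.$$
Doob's inequality and $\sqrt{v(I)}\le\min\{h,r\}$ yield
$$D\le h(g+LD^\alpha)+2\sqrt{v(I)}(\sigma+LD^\alpha)\le hg+2r\sigma+3LhD^\alpha.$$
By (5) and $\sigma\ge1$, we obtain $D\le C(hg+r\sigma)$, which is (3).

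Apply Lemma 1 between $\mathbf w_m$ and $\mathbf w_n$. The martingale term has conditional mean zero, so
$$\begin{aligned}\mathbb E_m\mathcal E(\mathbf w_n)-\mathcal E(\mathbf w_m)&\le-hg^2+LhgD^\alpha+LD^{1+\alpha}\\&\le-hg^2+C(hg+r\sigma)^{1+\alpha}\\&\le-\tfrac12hg^2+Cr^{1+\alpha}\sigma^2,\end{aligned}\tag{6}$$
where the last step uses (5). Also by (5),
$$hD^{2\alpha}\le D^\alpha(D+Cr)\le C(hg+r\sigma)^{1+\alpha}\le C(hg^2+r^{1+\alpha}\sigma^2).$$
Therefore
$$\sum_{t\in I}\eta_t\mathbb E_m\|\nabla\mathcal E(\mathbf w_t)\|^2\le2hg^2+2L^2hD^{2\alpha}\le C(hg^2+r^{1+\alpha}\sigma^2).$$
Adding a small multiple of this to (6) proves (4). ∎

*Proof of Theorem 2.* We first partition $\mathbb N$ into finite intervals $I_k=[t_k,t_{k+1})$ with $\sum_kr_k^{1+\alpha}<\infty$, where $r_k=r(I_k)$. If $\alpha=1$ or $\sum_t\eta_t<\infty$, take singletons. Otherwise, take an optimal partition for each $T$. All their intervals satisfy $h(I)\le Q_\infty^{(1-\alpha)/(1+\alpha)}$, so an interval with a given left endpoint has finitely many possible right endpoints. A diagonal subsequence gives the required partition.

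In all cases $h_k=h(I_k)\to0$, so Lemma 7 applies for large $k$. Denote its quantities by $g_k$ and $\Delta_k$, and put $X_k=1+\mathcal E(\mathbf w_{t_k})$.

(a) By (1) and (4), $\mathbb E_{t_k}X_{k+1}\le(1+Cr_k^{1+\alpha})X_k$ for large $k$. Thus $X_k\prod_{i\ge k}(1+Cr_i^{1+\alpha})$ is eventually a nonnegative supermartingale. It follows that $X_k$ converges almost surely and $\sup_k\mathbb EX_k<\infty$. Taking expectations in (4) and summing gives
$$\sum_kh_k\mathbb Eg_k^2+\sum_t\eta_t\mathbb E\|\nabla\mathcal E(\mathbf w_t)\|^2<\infty.$$

(b) By (3) and the last display, $\sum_k\mathbb E\Delta_k^2<\infty$, so $\Delta_k\to0$ almost surely. For $t\in I_k$, Lemma 1 and (1) give
$$|\mathcal E(\mathbf w_t)-\mathcal E(\mathbf w_{t_k})|\le C\sqrt{X_k}\,\Delta_k+L\Delta_k^{1+\alpha}.$$
Hence $\mathcal E(\mathbf w_t)$ converges almost surely and $\sup_t\mathbb E\mathcal E(\mathbf w_t)<\infty$. The limit is integrable by Fatou's lemma.

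(c) We have $\sum_t\eta_t^2\le\sum_kr_k^2<\infty$, and $\sup_t\mathbb E\|\nu_t\|^2<\infty$ by (1). So the martingale $M_t=\sum_{i<t}\eta_i\nu_i$ is bounded in $L^2$. Put
$$A_T=\sum_{t\ge T}\eta_t\|\nabla\mathcal E(\mathbf w_t)\|^2,\qquad B_T=\sup_{s,t\ge T}\|M_s-M_t\|.$$
Part (a) and Doob's inequality give $\mathbb EA_T\to0$ and $\mathbb EB_T^2\to0$.

For large $T$ and any $t\ge T$, choose $n$ with $1\le h([t,n))\le2$. Some $s\in[t,n)$ has $\|\nabla\mathcal E(\mathbf w_s)\|^2\le A_T$, and Cauchy–Schwarz gives $\|\mathbf w_s-\mathbf w_t\|\le\sqrt{2A_T}+B_T$. Therefore
$$\sup_{t\ge T}\|\nabla\mathcal E(\mathbf w_t)\|\le\sqrt{A_T}+L\big(\sqrt{2A_T}+B_T\big)^\alpha,$$
and the right side tends to zero in $L^2$. ∎

*Proof of Proposition 4.* The case $\alpha=1$ is immediate, so let $\alpha<1$. Hölder's inequality gives
$$\sum_{t\in I}\eta_t^p\le h(I)^{1-\gamma}v(I)^\gamma\le r(I)^{(1-\alpha)(1-\gamma)+2\gamma}=r(I)^{1+\alpha},$$
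which proves the first claim. The sufficiency of $\sum_t\eta_t^{1+\alpha}<\infty$ follows by using singletons.

Now let $(\eta_t)$ be nonincreasing with $\sum_t\eta_t^p<\infty$. Start at an index $t_1$ with $\eta_{t_1}\le1$, and set $a_k=\eta_{t_k}$ and $t_{k+1}=t_k+\lfloor a_k^{-\gamma}\rfloor$. For $I_k=[t_k,t_{k+1})$ we have $h(I_k)\le a_k^{1-\gamma}$ and $v(I_k)\le a_k^{2-\gamma}$, so $r(I_k)^{1+\alpha}\le a_k$.

If $a_{k+1}\ge a_k/2$, then $\sum_{t\in I_k}\eta_t^p\ge a_k/8$. Otherwise $a_k\le2(a_k-a_{k+1})$. Hence $\sum_ka_k\le8\sum_t\eta_t^p+2a_1<\infty$. ∎

### B. Proof of Theorem 3

Fix any schedule and put $\kappa=1/100$. We first divide time into blocks, each ending with a period that supplies noise and then a period long enough to use it.

**Lemma 8.** *A tail of $\mathbb N$ can be partitioned into consecutive finite intervals $I_k$, each the union of three consecutive intervals $I_k^\circ,I_k',I_k''$, such that $r_k:=v(I_k')^{1/2}$ is positive, tends to zero, and satisfies*
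$$v(I_k)\le C_0r_k^2,\qquad h(I_k'')\ge\kappa r_k^{1-\alpha},\qquad h(I_k'\cup I_k'')\le4\kappa r_k^{1-\alpha}.$$
*Here $C_0$ depends only on $\alpha$. The interval $I_k^\circ$ may be empty, and is always empty if $\alpha<1$.*

*Proof.* Let $\alpha<1$. Start a block at an index $m$ so large that $\bar\eta=\sup_{t\ge m}\eta_t$ satisfies $\bar\eta^\alpha\le\kappa/2$. Let $n'$ be the largest index with
$$h([m,n'))\le\kappa\,v([m,n'))^{(1-\alpha)/2}.$$
The index $m+1$ satisfies this inequality. Since $v\le\bar\eta h$, every index satisfying it has $h([m,n'))\le1$. So $n'$ exists, and $r^2:=v([m,n'))\le\bar\eta$.

Let $n$ be the first index with $h([m,n))\ge2\kappa r^{1-\alpha}$. Put $I'=[m,n')$ and $I''=[n',n)$, so that $h(I'')\ge\kappa r^{1-\alpha}$. Write $h,v$ for the sums over $[m,n)$. Maximality of $n'$ gives $\kappa v^{(1-\alpha)/2}<h$, and thus
$$\eta_{n-1}\le\bar\eta^\alpha v^{(1-\alpha)/2}<h/2.$$
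Since $h<2\kappa r^{1-\alpha}+\eta_{n-1}$, we get $h\le4\kappa r^{1-\alpha}$, and then $v\le4^{2/(1-\alpha)}r^2$. The next block starts at $n$.

Let $\alpha=1$. Cut a tail of $\mathbb N$ into cells $J_i$ with $\kappa\le h(J_i)\le2\kappa$. Then $v(J_i)\to0$. Starting from cell $i_0$, take the first $i\ge i_0$ with $v(J_{i+1})\le2v(J_i)$. Put $I'=J_i$ and $I''=J_{i+1}$, and let $I^\circ$ consist of the cells $i_0,\dots,i-1$. The values of $v$ at least double from each of these cells to the next, so $v(I^\circ)\le v(I')$ and $C_0=4$ works. The next block starts at cell $i+2$. ∎

Put $e_k=r_k^{1+\alpha}$ and $m_k=\min I_k'$. On $I_k$ we have $\eta_t\le\sqrt{C_0}\,r_k$. After discarding finitely many blocks, we may therefore assume that $r_k$ and $\max_{t\in I_k}\eta_tr_k^{\alpha-1}$ are below any prescribed constant. Define
$$q_t=\sum_{k:\,I_k\subset[1,t)}e_k.$$
Since $r(I_k)\le Cr_k$, and the initial segment and an unfinished block have bounded cost,
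$$1+Q_t\le C(1+q_t).\tag{7}$$

Let $\varphi(x)=\operatorname{sign}(x)|x|^\alpha$. In the rest of this subsection, the $z_t$ are standard normal.

**Lemma 9.** *Let $x_1=0$ and $x_{t+1}=x_t-\eta_t(a_t\varphi(x_t)+z_t)$, where $a_t\in[\frac12,\frac32]$ is determined by $z_1,\dots,z_{t-1}$. Let $s_k\in\{-1,1\}$ be determined by $z_1,\dots,z_{m_k-1}$, and put*
$$\mathcal A_k=\{s_kx_t\ge r_k\text{ for all }t\in I_k''\}.$$
*Then $\sum_{k\le K}e_k\mathbb P(\mathcal A_k)\ge c\sum_{k\le K}e_k-C$ for all $K$.*

*Proof.* Within block $k$, write $r=r_k$, $m=m_k$ and $J=I_k'\cup I_k''$.

*Step 1: an occupation bound.* Let $\Psi(x)=(x^2+r^2)^{(1+\alpha)/2}$ and $d_t=|x_t|^{2\alpha}\mathbf 1\{|x_t|\ge r\}$. Direct calculation gives
$$0\le\Psi(x)-|x|^{1+\alpha}\le e_k,\qquad\Psi''\le2r^{\alpha-1},\qquad\Psi'(x_t)\varphi(x_t)\ge d_t/2.$$
Since we may assume $r\le1$ and $\eta_tr^{\alpha-1}\le1/24$, for $t\in I_k$ we have
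$$\mathbb E_t\Psi(x_{t+1})-\Psi(x_t)\le-\tfrac14\eta_td_t+r^{\alpha-1}\eta_t^2(4+3d_t)\le-\tfrac18\eta_td_t+4r^{\alpha-1}\eta_t^2.$$
Sum over $I_k$, replace $\Psi$ by $|x|^{1+\alpha}$ at the endpoints at a cost of $e_k$, and sum over $k$. This gives
$$\sum_{k\le K}\sum_{t\in I_k}\eta_t\mathbb Ed_t\le C\Big(1+\sum_{k\le K}e_k\Big).\tag{8}$$

*Step 2: comparison with the noise.* Let $N_t=-\sum_{i=m}^{t-1}\eta_iz_i$, $N^*=\max_{t\in J}|N_t|$ and $X=\max_{t\in J}|x_t|$. For $t\in J$,
$$|x_t-x_m-N_t|\le\tfrac32h(J)X^\alpha\le6\kappa(r+X).$$
This implies $(1-6\kappa)(r+X)\le r+|x_m|+N^*$, and hence
$$|x_t-x_m-N_t|\le(r+|x_m|+N^*)/15.\tag{9}$$

*Step 3: many blocks start near zero.* For large $\Lambda\ge4$, Kolmogorov's inequality shows that $\{N^*\le\Lambda r/4\}$ has probability at least $1/2$. This event is independent of $x_m$. If it occurs and $|x_m|>\Lambda r$, then (9) gives $|x_t|\ge\Lambda r/2$ on $J$. Thus
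$$\sum_{t\in I_k}\eta_t\mathbb Ed_t\ge\tfrac\kappa2(\Lambda/2)^{2\alpha}e_k\,\mathbb P(|x_m|>\Lambda r).$$
By (8), we can fix $\Lambda$ so large that, for all $K$,
$$\sum_{k\le K}e_k\,\mathbb P(|x_{m_k}|\le\Lambda r_k)\ge\tfrac12\sum_{k\le K}e_k-\tfrac12.\tag{10}$$

*Step 4: an excursion of the prescribed sign.* Suppose $|x_m|\le\Lambda r$. By (9), $\mathcal A_k$ occurs if $N^*\le5\Lambda r$ and $s_kN_t\ge3\Lambda r$ on $I_k''$.

Given $z_1,\dots,z_{m-1}$, the process $s_kN_t/r$ has the law of a standard Brownian motion $B$ sampled at the times $v([m,t))/r^2$. These times lie in $[0,C_0]$ for $t\in J$, and in $[1,C_0]$ for $t\in I_k''$. So the conditional probability of $\mathcal A_k$ is at least
$$\mathbb P\Big(\max_{[0,C_0]}|B|\le5\Lambda,\ \min_{[1,C_0]}B\ge3\Lambda\Big)>0.$$
Together with (10), this proves the lemma. ∎

**The construction.** Write points of $\mathcal H=\ell^2$ as $\mathbf w=(x,(y_j)_{j\ge1},(u_n)_{n\ge0})$. Fix a smooth odd function $\chi:\mathbb R\to[-1,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Put
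$$\lambda=\min\Big\{\frac1{500},\frac1{8\|\chi'\|_\infty}\Big\},\qquad\rho_j=2^{-j},\qquad\xi_j=\frac{y_j}{\lambda\rho_j},\qquad Y=\sum_j\rho_j^\alpha y_j.$$
For parameters $b_n\in[0,1]$, define
$$V_j=\lambda\rho_j^{1+\alpha}\big(2\chi(x/\rho_j)\cos\xi_j-\tfrac12\sin2\xi_j\big),$$
$$U=\sqrt{1+Y^2}+2\sin u_0\cos Y+\tfrac12\sin2u_0+\sum_{n\ge1}2^{-n}\Big(\sqrt{1+Y^2+b_n^2u_n^2}-b_nu_n\Big),$$
$$f(\mathbf w,z)=\Big(\frac{|x|^{1+\alpha}}{1+\alpha}+zx+\frac{\alpha|z|^{(1+\alpha)/\alpha}}{1+\alpha}\Big)+\sum_jV_j+\frac U{16}+1.\tag{11}$$
The angle $\xi_j$ acts as a ratchet wheel. It advances when $x$ makes an excursion of size $\rho_j$ with the right sign, and it turns against the load $U$.

We check that (11) defines a problem. The bracket is nonnegative by Young's inequality, $|\sum_jV_j|\le3\lambda$, and $U\ge|Y|-\frac52$. Hence
$$f(\mathbf w,z)\ge|Y|/16\ge0.\tag{12}$$
Clearly $\mathcal E(0)<\infty$. The gradient noise is $z$ times the unit vector in the $x$ direction, so the variance is bounded.

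For Assumption 1, we treat the three nonconstant terms separately.

- The gradient of the bracket is $\varphi(x)+z$, which is $\alpha$-Hölder with constant $2$.
- Since $Y$ is a bounded linear functional, $\nabla U$ is bounded and Lipschitz, hence $\alpha$-Hölder.
- We have $\|\nabla V_j\|\le C\rho_j^\alpha$ and $\|\nabla^2V_j\|\le C\rho_j^{\alpha-1}$. So $\sum_j\nabla V_j$ converges uniformly. For $\alpha<1$, its increment over a distance $\delta$ is at most $C\sum_j\min\{\rho_j^\alpha,\rho_j^{\alpha-1}\delta\}\le C\delta^\alpha$. For $\alpha=1$, the Hessians of the partial sums are uniformly bounded. Indeed, their $y$-blocks are diagonal, and at each point at most one $V_j$ contributes entries involving $x$.

The derivative $\partial_xV_j$ vanishes unless $\rho_j/2<|x|<\rho_j$. Thus $|\sum_j\partial_xV_j|\le4\lambda\|\chi'\|_\infty|x|^\alpha\le|x|^\alpha/2$, and the $x$ coordinate of SGD satisfies the recursion of Lemma 9.

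**Lemma 10.** *For SGD on (11), there is $c>0$ such that $\mathbb P\big(1+|Y_t|\ge c(1+Q_t)\big)\ge c$ for all $t$.*

*Proof.* Since $|\partial_YU|\le4$, the angles satisfy
$$\xi_{j,t+1}-\xi_{j,t}=\frac{\eta_t}{\lambda\rho_j^{1-\alpha}}\Big(1-2\sin^2\xi_{j,t}+2\chi(x_t/\rho_j)\sin\xi_{j,t}-\zeta_t\Big),\qquad|\zeta_t|\le\tfrac14.\tag{13}$$
The bracket has absolute value at most $4$. Let $n_j(t)=\lfloor\xi_{j,t}/\pi\rfloor$. Then $n_j(1)=0$ and
$$Y_t\ge\lambda\pi\sum_j\rho_j^{1+\alpha}n_j(t).\tag{14}$$

Call a pair $(j,t)$ *fine* if $\eta_t\le\lambda\rho_j^{1-\alpha}/40$. For a fine pair the increment (13) has size at most $1/10$. It is positive when $\xi_{j,t}$ is within $1/10$ of $\pi\mathbb Z$, because the bracket is then at least $1-0.02-0.2-0.25$. Therefore $n_j(t+1)\ge n_j(t)$ for every fine pair.

*Losses.* For any other pair, $|n_j(t+1)-n_j(t)|\le44\eta_t/(\lambda\rho_j^{1-\alpha})$. At step $t$, these pairs change the sum in (14) by at most
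$$C\eta_t\sum_{j:\,(j,t)\text{ not fine}}\rho_j^{2\alpha}.$$
For $\alpha=1$, this vanishes for large $t$. For $\alpha<1$, it is at most $C\eta_t^{1+2\alpha/(1-\alpha)}$, and its sum over $I_k$ is at most
$$Ch(I_k)\,r_k^{2\alpha/(1-\alpha)}\le Ce_k\,r_k^{2\alpha^2/(1-\alpha)}=o(e_k).$$
So for every $\varepsilon>0$, the total loss before time $t$ is at most $\varepsilon q_t+C_\varepsilon$, with $C_\varepsilon$ deterministic.

*Gains.* For block $k$, choose $j$ with $\rho_j\le r_k<2\rho_j$. Having discarded finitely many blocks, we may assume that $(j,t)$ is fine for all $t\in I_k$. Take $s_k=(-1)^{n_j(m_k)}$ in Lemma 9.

On $\mathcal A_k$, we claim that $n_j$ increases during the block. Otherwise it is constant, and $\chi(x_t/\rho_j)\sin\xi_{j,t}=|\sin\xi_{j,t}|$ throughout $I_k''$. The bracket in (13) is then at least $3/4$. So $\xi_j$ grows by at least $3\kappa/(4\lambda)>\pi$ over $I_k''$, a contradiction. Thus $\mathcal A_k$ contributes at least $\rho_j^{1+\alpha}\ge e_k/4$ to the sum in (14).

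Put $Z_t=\sum_{k:\,I_k\subset[1,t)}e_k\mathbf 1_{\mathcal A_k}$. We have shown that
$$Y_t\ge\lambda\pi(Z_t/4-\varepsilon q_t-C_\varepsilon).$$
By Lemma 9, there is $c_1>0$ such that $\mathbb EZ_t\ge2c_1q_t$ whenever $q_t$ exceeds a fixed constant. Since $0\le Z_t\le q_t$, this gives $\mathbb P(Z_t\ge c_1q_t)\ge c_1$. Taking $\varepsilon=c_1/8$ and using (7) proves the claim when $q_t$ exceeds a fixed constant. For the remaining $t$, $Q_t$ is bounded by (7), and the claim holds after decreasing $c$. ∎

**Lemma 11.** *If $\sup_T\Gamma_T/R_T=\infty$, then the $b_n$ in (11) can be chosen so that $\sup_TG_T/R_T=\infty$.*

*Proof.* Choose $T_n$ with $\Gamma_{T_n}\ge8^nR_{T_n}$, and set $b_n=\Gamma_{T_n}^{1/2}\le1$. With $a=b_nu_n$,
$$\partial_{u_n}\mathcal E=-\frac{2^{-n}b_n}{16}\Big(1-\frac a{\sqrt{1+Y^2+a^2}}\Big).\tag{15}$$
The coordinate $u_n$ starts at zero and receives no noise. So it is nondecreasing, and it grows by at most $\eta_tb_n$ at step $t$. At any time $t\le T_n$, therefore,
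$$0\le a\le\Gamma_{T_n}S_t\le1+Q_t.$$
On the event of Lemma 10 we have $a\le C(1+|Y_t|)$. The bracket in (15) is then bounded below by a positive constant independent of $n$ and $t$. Hence $G_{T_n}\ge c\,4^{-n}\Gamma_{T_n}\ge c\,2^nR_{T_n}$. ∎

*Proof of Theorem 3.* (a) For $T\ge t_0$,
$$(1+S_T)\Gamma_T\ge\min\Big\{\frac{1+S_T}{1+S_{t_0}},\,1+Q_{t_0}\Big\}.$$
Since $S_T\to\infty$ and $Q_\infty=\infty$, we get $S_T\Gamma_T\to\infty$. Apply Lemma 11 with $R_T=1/S_T$.

(b) Take all $b_n=0$. The events of Lemma 10 each have probability at least $c$, so infinitely many of them occur with probability at least $c$. In that case $Y_t$ is unbounded, and so is $\mathcal E(\mathbf w_t)$ by (12).

At least one of the two sequences $u_{0,t}\pm Y_t$ is then unbounded. Its increments are $O(\eta_t)$, so its distance to $\pi+2\pi\mathbb Z$ tends to zero along a subsequence. Along this subsequence $\cos Y_t+\cos u_{0,t}\to0$, and
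$$16\,\partial_{u_0}\mathcal E(\mathbf w_t)=2\cos u_{0,t}\,(\cos Y_t+\cos u_{0,t})-1\to-1.$$

(c) Use only the bracket in (11). This is a convex kernel loss with $K\equiv1$ and label $z$, and $\mathcal E'=\varphi$. Apply Lemma 9 with $a_t=s_k=1$. On $\mathcal A_k$ we have $\sum_{t\in I_k''}\eta_t|x_t|^{2\alpha}\ge\kappa e_k$. By (7), $\sum_ke_k=\infty$, so the series diverges. ∎

### C. Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* Necessity is Lemma 11. For sufficiency, suppose $\sigma$ is bounded and let $1\le t\le T$. For $\alpha<1$, sum (4) over an optimal partition of $\{1,\dots,t\}$. For $\alpha=1$, use singletons and absorb into the constant the finite initial segment after which $\eta_i\le h_0$. In both cases,
$$G_TS_t\le\sum_{i\le t}\eta_i\mathbb E\|\nabla\mathcal E(\mathbf w_i)\|^2\le C(1+Q_t).$$
Since also $G_T\le\|\nabla\mathcal E(0)\|^2$, we obtain $G_T\le C\Gamma_T$. ∎

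*Proof of Corollary 6.* Suppose a schedule attains $(R_T)$. Theorem 5 gives $\Gamma_T=O(R_T)$. Let $P_t=\sum_{i\le t}\eta_i^p$, so that $P_t\le Q_t$ by Proposition 4. Then
$$\frac1{\Gamma_T}\le\max_{0\le t\le T}\frac{1+S_t}{1+P_t}\le1+\sum_{i\le T}\frac{\eta_i}{1+P_i}.$$
Hardy's inequality states that $\sum_T(T^{-1}\sum_{i\le T}a_i)^p\le(\frac p{p-1})^p\sum_ia_i^p$ for $a_i\ge0$ and $p>1$. It yields
$$\sum_T(T\Gamma_T)^{-p}\le C+C\sum_i\frac{\eta_i^p}{(1+P_i)^p}\le C+C\int_0^\infty\frac{ds}{(1+s)^p}<\infty.$$
This proves (2), without using monotonicity of $(R_T)$.

Conversely, assume (2). Put $a_T=1/(TR_T)$ and $\eta_t=\max\{1/t,\ \sup_{T\ge t}a_T\}$. Since $(R_T)$ is nonincreasing, $a_n\ge a_T/2$ for $T\le n\le2T$. Therefore
$$\sup_{T\ge t}a_T^p\le2^{p+1}\sum_{n\ge t}\frac{a_n^p}n.$$
Summing over $t$ gives $\sum_t\eta_t^p<\infty$. So $(\eta_t)$ is a nonincreasing schedule with $Q_\infty<\infty$, by Proposition 4. As $S_T\ge T\eta_T\ge1/R_T$, Theorem 2(a) gives $G_T=O(R_T)$ for every problem.

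Finally, the stated explicit steps are nonincreasing, lie in $\ell^p$ when $\beta>1$, and satisfy $S_T\ge cT^{\gamma/p}\log^{-\beta/p}(T+1)$, where $\gamma/p=2\alpha/(1+3\alpha)$. Theorem 2(a) gives their rate. For $\beta=1$, the series (2) diverges like $\sum_T1/(T\log T)$. ∎

## V. Conclusion

For nonnegative losses with Hölder continuous gradients, the partition cost $Q_T$ governs the worst-case behavior of SGD. Its boundedness is equivalent to each of three guarantees: the bound $G_T=O(1/S_T)$, almost sure convergence of the objective, and almost sure convergence of the gradients to zero. Its growth determines the rate of every schedule under bounded variance, and leads to an exact description of the rates attainable without a variance bound. We do not know whether Theorem 3(a), Theorem 3(b) and the rate lower bounds hold for every schedule when the dimension is fixed or the loss has kernel form.

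## References

[1] Y. Lei, T. Hu, G. Li and K. Tang, "Stochastic gradient descent for nonconvex learning without bounded gradient assumptions," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, pp. 4394–4400, 2020.

[2] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.

[3] A. Khaled and P. Richtárik, "Better theory for SGD in the nonconvex world," arXiv:2002.03329.

[4] V. Patel and S. Zhang, "Stochastic gradient descent on nonconvex functions with general noise models," arXiv:2104.00423.

[5] I. Fatkhullin, F. Hübler and G. Lan, "Can SGD handle heavy-tailed noise?" arXiv:2508.04860.

[6] P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher, "On the almost sure convergence of stochastic gradient descent in non-convex problems," arXiv:2006.11144.

[7] R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu and B. Zhang, "Stochastic gradient descent in non-convex problems: Asymptotic convergence with relaxed step-size via stopping time methods," arXiv:2504.12601.

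[8] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," *ICML*, 2020.

[9] R. Li, K. Chen and T. Wang, "The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives," arXiv:2609.08537.

[10] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, 2015.

[11] J. Qiu, B. Ma and A. Milzarek, "Convergence of SGD with momentum in the nonconvex case: A time window-based analysis," arXiv:2405.16954.

[12] R. P. Feynman, R. B. Leighton and M. Sands, *The Feynman Lectures on Physics*, vol. I, ch. 46, 1963.

[13] R. D. Astumian and P. Hänggi, "Brownian motors," *Physics Today*, November 2002.
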